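\documentclass[11pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb}
\usepackage[top=1.75cm,bottom=1.75cm,left=2cm,right=2cm]{geometry}
\usepackage{float}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\med}{median}
\newenvironment{pf}{\noindent\textbf{Proof~~}}{\hfill$\blacksquare$\par\medskip}

\title{A short proof of rapid stabilization for a one-dimensional\\ wave equation with bounded boundary disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guzm\'an, Huerta and Parada proved that an unstable one-dimensional wave equation can be stabilized at any prescribed exponential rate, by Dirichlet or Neumann boundary feedback, when the control is corrupted by an unknown, sufficiently regular disturbance with a known bound. We give an elementary and self-contained proof of their two theorems, for the same feedback laws, the same coefficients and the same regular, compatible initial conditions. The backstepping transformation and d'Alembert's decomposition turn both closed-loop systems into one scalar recursion, in which each new value is the median of three numbers. Existence, uniqueness, regularity and decay are all read from this recursion, without maximal monotone operator theory.
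\end{abstract}

\section{Introduction}

\textbf{Some general comments.} A feedback that switches with the sign of a measured quantity can overcome a disturbance of which only a bound is known. The closed-loop system is then a differential inclusion, and solving it is often harder than estimating its energy. For the wave equation considered here, the inclusion can be solved explicitly.

\medskip
\textbf{A wave equation with boundary disturbance.} Fix $L>0$, $\lambda\in C^{2}([0,L])$, $\beta\in C([0,L])$ and $\gamma\in\mathbb{R}$. All functions are real valued. We study
\begin{equation}\label{wave}
\left\{\begin{array}{rl}
u_{tt}=u_{xx}+2\lambda(x)u_{t}+\beta(x)u,&(t,x)\in(0,\infty)\times(0,L),\\[0.5ex]
u(t,0)=0,&t\in[0,\infty),\\[0.5ex]
u(0,x)=u_{0}(x),~u_{t}(0,x)=u_{1}(x),&x\in(0,L).
\end{array}\right.
\end{equation}
A control $U$ and an unknown disturbance $p$ enter at $x=L$ in one of two ways.

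\smallskip
$\bullet$ Dirichlet-Dirichlet case:
\begin{equation}\label{dd}
u(t,L)=p(t)+U(t).
\end{equation}

$\bullet$ Dirichlet-Neumann case:
\begin{equation}\label{dn}
u_{x}(t,L)=\gamma u(t,L)+p(t)+U(t).
\end{equation}

\begin{rem}
As in \cite{ghp,sck}, an additional term $\alpha(x)u_{x}$ with $\alpha\in C^{1}([0,L])$ is removed by passing to the unknown $e^{\frac12\int_{0}^{x}\alpha}u$. This replaces $\beta$ by $\beta-\alpha'/2-\alpha^{2}/4$ and $\gamma$ by $\gamma+\alpha(L)/2$, multiplies $p$ and $U$ by a known positive constant, and changes the energy below into an equivalent one.
\end{rem}

\textbf{Rapid stabilization.} Given any $d>0$, one looks for a feedback law $U$ and a constant $C\geq1$ such that
\begin{equation}\label{rapid}
E(t):=\frac12\int_{0}^{L}(u_{t}^{2}+u_{x}^{2})\,dx\leq Ce^{-2dt}E(0)\quad\mbox{for all }t\geq0.
\end{equation}
Smyshlyaev, Cerpa and Krstic \cite{sck} achieved this for $p=0$ by backstepping. Guzm\'an, Huerta and Parada \cite[Theorems 2.2 and 3.1]{ghp} treated $p\neq0$. They completed the control of \cite{sck} with a term containing the multivalued sign, defined by $\sign(r)=\{r/|r|\}$ for $r\neq0$ and $\sign(0)=[-1,1]$.

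\medskip
\textbf{Stabilization in the disturbed case.} Table \ref{lit} sorts some related works by method.

\begin{table}[H]
\centering
\begin{tabular}{l|c}
Method & References\\\hline
Sliding modes or estimation of the disturbance & \cite{gj,hp,zw}\\
Sign feedback, studied through nonlinear semigroups & \cite{cgp,ghp,xx}\\
Set-valued damping of $z_{tt}=z_{xx}$, studied through characteristics & \cite{cmm}
\end{tabular}
\caption{Wave equations with a boundary disturbance.}\label{lit}
\end{table}

\noindent Our assumptions on the disturbance are the following.

\smallskip
\noindent\textbf{(A1)} $|p(t)|\leq P$ for all $t\geq0$, where $P>0$ is known.

\noindent\textbf{(A2)} $p\in H^{1}(0,\tau)$ for every $\tau>0$.

\smallskip
\noindent We ask for $p\in W^{2,1}(0,\infty)$ only to show that the time derivative of the state is integrable on $(0,\infty)$. In \cite{ghp} the hypotheses are \textbf{(A1)} together with $p\in W^{2,1}(0,\infty)$, $p(0)=0$ for \eqref{dd}, and $p\in W^{3,1}(0,\infty)$, $p(0)=p'(0)=0$ for \eqref{dn}. They imply all of ours.

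\medskip
\textbf{Contribution of this paper.} We give a simpler proof of the two theorems of \cite{ghp}, which are contained in Theorems \ref{thm_dd} and \ref{thm_dn} below. For each boundary condition, the proof in \cite{ghp} lifts the disturbance into the equation and shows that a nonlinear operator is monotone. It then obtains maximality by minimizing a Moreau-regularized functional and passing to the limit, and applies the existence theorem for maximal monotone evolutions. The recent work \cite{cgp}, on a related model, replaces the regularization by an intermediate value argument but keeps the other steps. Here all these steps are replaced by the explicit solution of a scalar inclusion (Lemma \ref{median}), which also gives the decay. The two boundary conditions differ only by a sign and a constant.

The backstepping transformation is that of \cite{sck}, and the feedback laws are those of \cite{ghp}. The closest work in method is that of Chitour, Marx and Mazanti \cite{cmm}; see also Pierre and Vancostenoble \cite{pv}. In \cite{cmm} the equation $z_{tt}=z_{xx}$ with set-valued damping is reduced to a scalar iteration, the iteration is computed for the sign, and boundary perturbations are studied. We borrow that reduction. Describing the state of a hyperbolic system by a moving window of one scalar signal is also the idea behind controller canonical forms \cite{wr}. What we add is the observation that the closed loops of \cite{ghp} admit such a reduction, and that one median formula yields all the conclusions of \cite{ghp}, including the global regularity in time.

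\medskip
\textbf{Organization of this paper.} Section \ref{sec_dd} treats \eqref{dd} and contains the main argument. Section \ref{sec_dn} deduces the result for \eqref{dn}, and Section \ref{sec_cr} has final comments. The linear facts on backstepping, which \cite{ghp} imports from \cite{sck}, are proved in Appendix \ref{app}, so that we rely on no result of either paper.

\section{Dirichlet-Dirichlet case}\label{sec_dd}

Fix $d>0$. Let $H=\{q\in H^{1}(0,L):q(0)=0\}$ and
\[
X=H\times L^{2}(0,L),\qquad Y=(H^{2}(0,L)\cap H)\times H,\qquad \|(q,l)\|_{X}^{2}=\|q'\|_{L^{2}}^{2}+\|l\|_{L^{2}}^{2}.
\]
Define $\mathcal{L}:Y\to X$ by $\mathcal{L}(q,l)=(l,\,q''+2\lambda l+\beta q)$. A \emph{trajectory} is a function $Z\in W^{1,1}_{\rm loc}([0,\infty);X)$ such that $Z(0)\in Y$ and, for almost every $t$, $Z(t)\in Y$ and $Z'(t)=\mathcal{L}Z(t)$. Equivalently, $Z=(u,u_{t})\in W^{1,1}_{\rm loc}([0,\infty);X)$ and $u$ solves \eqref{wave} with $(u_{0},u_{1})\in Y$. No condition at $x=L$ is imposed yet.

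\subsection{Feedback design}

We recall the transformation of \cite{sck} in the form used in \cite{ghp}. On $[0,L]$ put $a=\lambda+d$ and
\[
h(x)=\cosh\int_{0}^{x}a,\quad \sigma(x)=\sinh\int_{0}^{x}a,\quad I(x)=\int_{0}^{x}(\lambda^{2}+\beta),\quad m=\frac{\sigma}{2}\big(2\lambda+a+a(0)\big)-\frac{h}{2}I.
\]
Let $\rho=4a\lambda+d^{2}+\beta$, $\Box=\partial_{x}^{2}-\partial_{y}^{2}$ and $\mathcal{T}=\{0\leq y\leq x\leq L\}$. The kernels $k(x,y)$ and $s(x,y)$ are defined on $\mathcal{T}$ by
\begin{equation}\label{kernel}
\left\{\begin{array}{lll}
\Box k=(2as)_{yy}+2a\beta s+(d^{2}+\beta)k,\quad&k(x,x)=m(x),&k(x,0)=0,\\[0.5ex]
\Box s=2ak+\rho s,&s(x,x)=-\sigma(x),\quad&s(x,0)=0.
\end{array}\right.
\end{equation}
In these two differential equations, and under integrals in $dy$, functions of one variable are evaluated at $y$. Expanding $(2as)_{yy}$ gives \cite[(2.5) and (2.6)]{ghp}. For $(q,l)\in X$ define $\Pi(q,l)=(w_{0},w_{1})$ by
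\begin{align}
w_{0}&=hq-\int_{0}^{x}(kq+sl)\,dy,\label{w0}\\
w_{1}&=hl+\sigma q'+s_{y}(x,x)q-\int_{0}^{x}\big[(s_{yy}+\beta s)q+(k+2\lambda s)l\big]dy.\label{w1}
\end{align}
Differentiating \eqref{w0} gives
\begin{equation}\label{w0x}
w_{0}'=hq'+\sigma l+(h'-m)q-\int_{0}^{x}(k_{x}q+s_{x}l)\,dy.
\end{equation}
The next proposition is essentially due to \cite[Section 3]{sck} and is proved in Appendix \ref{app}.

\begin{prop}\label{back}
\emph{(a)} Problem \eqref{kernel} has a unique solution $(k,s)\in C^{1}(\mathcal{T})\times C^{2}(\mathcal{T})$, the first equation being understood in the sense of distributions.

\noindent\emph{(b)} $\Pi$ is an isomorphism of $X$, and $\Pi(Y)=Y$.

\noindent\emph{(c)} If $(q,l)\in Y$ and $(w_{0},w_{1})=\Pi(q,l)$, then $\Pi\mathcal{L}(q,l)=(w_{1},\,w_{0}''-2dw_{1}-d^{2}w_{0})$.
\end{prop}

\begin{rem}
In \cite[Theorem 2.1]{ghp} part (a) is quoted with $k\in C^{2}(\mathcal{T})$. Since $k(x,x)=m(x)$, this is possible only if $\beta\in C^{1}([0,L])$. We work with $k\in C^{1}(\mathcal{T})$ in order to cover every continuous $\beta$. By uniqueness, our kernels are the $C^{2}$ ones whenever those exist.
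\end{rem}

By (c), $\Pi$ maps a trajectory $(u,u_{t})$ to a pair $(w,w_{t})$ with $(\partial_{t}+d)^{2}w=w_{xx}$. The feedback law of \cite{ghp} is $U=U_{1}+U_{2}$, where
\begin{equation}\label{fb_dd}
\begin{split}
U_{1}(t)&=\frac{1}{h(L)}\int_{0}^{L}\big[k(L,y)u(t,y)+s(L,y)u_{t}(t,y)\big]dy,\\
U_{2}(t)&=-\frac{w_{t}(t,L)}{dh(L)}-P\sign(w_{x}(t,L)),
\end{split}
\end{equation}
and $w_{t}(t,L)$, $w_{x}(t,L)$ are computed from the state by \eqref{w1} and \eqref{w0x}. By \eqref{w0} we have $h(L)(u(t,L)-U_{1}(t))=w(t,L)$. Hence the closed-loop condition
\begin{equation}\label{cl_dd}
u(t,L)\in p(t)+U_{1}(t)+U_{2}(t)
\end{equation}
is equivalent to
\begin{equation}\label{clw_dd}
w_{t}(t,L)+dw(t,L)\in dh(L)\big(p(t)-P\sign(w_{x}(t,L))\big).
\end{equation}

\subsection{Well-posedness}\label{wp_dd}

We first describe all trajectories. For $(q,l)\in X$ and $(w_{0},w_{1})=\Pi(q,l)$, define $z=T(q,l)\in L^{2}(-L,L)$ by
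\begin{equation}\label{T}
z(\pm x)=e^{\mp dx}\big[w_{0}'(x)\pm(w_{1}(x)+dw_{0}(x))\big],\qquad 0<x<L.
\end{equation}

\begin{lem}\label{dal}
$T$ is an isomorphism from $X$ onto $L^{2}(-L,L)$, and $T(Y)=H^{1}(-L,L)$. The trajectories are exactly the functions
\begin{equation}\label{window}
Z(t)=T^{-1}\big[g(t+\cdot)\big]\quad\mbox{with}\quad g\in H^{1}_{\rm loc}([-L,\infty)).
\end{equation}
In particular, they belong to $C^{1}([0,\infty);X)$ and take all their values in $Y$.
\end{lem}

\begin{pf}
The half-sum and the half-difference of $e^{dx}z(x)$ and $e^{-dx}z(-x)$ are $w_{0}'$ and $w_{1}+dw_{0}$. So $(w_{0},w_{1})\mapsto z$ is an isomorphism from $X$ onto $L^{2}(-L,L)$. Moreover, $z\in H^{1}(-L,L)$ exactly when $w_{0}',w_{1}\in H^{1}(0,L)$ and the jump $2w_{1}(0)$ of $z$ at $0$ vanishes, that is, when $(w_{0},w_{1})\in Y$. Proposition \ref{back}(b) now gives the first assertion. For $(q,l)\in Y$, Proposition \ref{back}(c) gives
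\[
\big(T\mathcal{L}(q,l)\big)(\pm x)=e^{\mp dx}\big[w_{1}'\pm(w_{0}''-dw_{1}-d^{2}w_{0})\big](x)=z'(\pm x),
\]
so $T\mathcal{L}=\partial_{x}T$ on $Y$.

If $Z$ is a trajectory, $z(t)=TZ(t)$ therefore solves $z_{t}=z_{x}$ in $(0,\infty)\times(-L,L)$. Since $z$ is continuous in $t$ with values in $L^{2}$, there is a function $g$ with $z(t)=g(t+\cdot)$ for all $t\geq0$. As $g\in H^{1}(t-L,t+L)$ for $t=0$ and for almost every $t>0$, we get $g\in H^{1}_{\rm loc}([-L,\infty))$. Conversely, for such a $g$ the map $t\mapsto g(t+\cdot)$ takes values in $H^{1}(-L,L)$ and is of class $C^{1}$ into $L^{2}(-L,L)$, with derivative $g'(t+\cdot)$. Hence \eqref{window} is a trajectory.
\end{pf}

We always take $g$ continuous. At $x=L$, \eqref{T} and \eqref{window} give
\begin{equation}\label{traces}
2w_{x}(t,L)=A+B,\quad 2(w_{t}+dw)(t,L)=A-B,\quad\mbox{where }A=e^{dL}g(t+L),~B=e^{-dL}g(t-L).
\end{equation}
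Thus \eqref{clw_dd} reads $A-B\in2dh(L)\big(p(t)-P\sign(A+B)\big)$. The following lemma solves this for $A$.

\begin{lem}\label{median}
Let $\kappa>0$ and $A,B,r\in\mathbb{R}$. Then $A-B\in\kappa\big(r-P\sign(A+B)\big)$ if and only if
\[
A=\Phi(B,r):=\med\big\{B+\kappa(r-P),\;-B,\;B+\kappa(r+P)\big\}.
\]
Moreover,
\begin{align}
&|\Phi(B,r)-\Phi(\tilde B,\tilde r)|\leq|B-\tilde B|+\kappa|r-\tilde r|,\label{lip}\\
&|\Phi(B,r)|\leq|B|\quad\mbox{if }|r|\leq P.\label{contr}
\end{align}
\end{lem}

\begin{pf}
Put $b_{\pm}=B+\kappa(r\pm P)$. According to whether $A+B$ is positive, zero or negative, the inclusion says
\[
A=b_{-}>-B,\qquad\mbox{or}\qquad A=-B\in[b_{-},b_{+}],\qquad\mbox{or}\qquad A=b_{+}<-B.
\]
This means that $A$ is the median of $b_{-}$, $-B$ and $b_{+}$. If each of three numbers moves by at most $\delta$, so does their median, which gives \eqref{lip}. If $|r|\leq P$, then $b_{-}\leq B\leq b_{+}$. So two of the three numbers are at most $|B|$ and two are at least $-|B|$, which gives \eqref{contr}.
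\end{pf}

Consequently, the trajectory \eqref{window} satisfies \eqref{cl_dd} at time $t$ if and only if
\begin{equation}\label{rec}
e^{dL}g(t+L)=\Phi\big(\varepsilon e^{-dL}g(t-L),\,p(t)\big),
\end{equation}
with $\varepsilon=1$ and $\kappa=2dh(L)$. The value $\varepsilon=-1$ will be used in Section \ref{sec_dn}. We give $L^{2}(-L,L)$ the equivalent norm $\|z\|_{d}^{2}=\int_{-L}^{L}e^{2dx}z(x)^{2}dx$. Up to a constant factor, $\|TZ\|_{d}^{2}$ is the modified energy of \cite{ghp}.

\begin{prop}\label{recprop}
Assume \textbf{(A1)} and \textbf{(A2)}, and let $\kappa>0$ and $\varepsilon=\pm1$. Let $g_{0}\in H^{1}(-L,L)$ satisfy \eqref{rec} at $t=0$. Then:

\noindent\emph{(i)} $g_{0}$ has a unique extension $g$ to $[-L,\infty)$ satisfying \eqref{rec} for all $t\geq0$, and $g\in H^{1}_{\rm loc}([-L,\infty))$.

\noindent\emph{(ii)} $\|g(t+\cdot)\|_{d}\leq e^{-dt}\|g_{0}\|_{d}$ for all $t\geq0$.

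\noindent\emph{(iii)} If $p\in W^{2,1}(0,\infty)$, then $N(t)=\|g'\|_{L^{2}(t-L,t+L)}$ is integrable on $(0,\infty)$.
\end{prop}

\begin{pf}
(i) Formula \eqref{rec} defines $g$ successively on $(L,3L]$, $(3L,5L]$, and so on. Suppose that $g\in H^{1}(-L,(2n-1)L)$ for some $n\geq1$. By \eqref{lip} and \textbf{(A2)}, the right-hand side of \eqref{rec} belongs to $H^{1}(0,2nL)$. Hence $g\in H^{1}(L,(2n+1)L)$. There is no jump at $L$, because \eqref{rec} holds at $t=0$. So $g\in H^{1}(-L,(2n+1)L)$, and (i) follows by induction.

(ii) With $A$ and $B$ as in \eqref{traces}, \textbf{(A1)} and \eqref{contr} give
\[
\frac{\rm d}{{\rm d}t}\Big(e^{2dt}\|g(t+\cdot)\|_{d}^{2}\Big)=\frac{\rm d}{{\rm d}t}\int_{t-L}^{t+L}e^{2dx}g(x)^{2}\,dx=e^{2dt}(A^{2}-B^{2})\leq0.
\]

(iii) Applying \eqref{lip} to difference quotients, we get $|g'(t+L)|\leq e^{-2dL}|g'(t-L)|+\kappa|p'(t)|$ for almost every $t>0$. Taking $L^{2}$ norms over intervals of length $2L$ yields
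\begin{equation}\label{N}
N(t+2L)\leq e^{-2dL}N(t)+\kappa\|p'\|_{L^{2}(t,t+2L)},\qquad t\geq0.
\end{equation}
The Sobolev embedding gives $\|p'\|_{L^{2}(t,t+2L)}\leq c\int_{t}^{t+2L}(|p'|+|p''|)$ with $c=c(L)$. Integrating \eqref{N} over $(0,\tau)$ and using Fubini's theorem, we obtain
\[
(1-e^{-2dL})\int_{0}^{\tau}N\leq\int_{0}^{2L}N+2Lc\kappa\int_{0}^{\infty}(|p'|+|p''|).
\]
The right-hand side is finite and independent of $\tau$.
\end{pf}

\subsection{Conclusion}

We can now state and prove the result for the Dirichlet-Dirichlet case.

\begin{thm}\label{thm_dd}
Let $\lambda\in C^{2}([0,L])$, $\beta\in C([0,L])$ and $d>0$, and let $U_{1},U_{2}$ be given by \eqref{fb_dd}. Assume \textbf{(A1)} and \textbf{(A2)}. Let $(u_{0},u_{1})\in Y$ satisfy \eqref{cl_dd} at $t=0$. Then \eqref{wave} has a unique solution with $(u,u_{t})\in W^{1,1}_{\rm loc}([0,\infty);X)$ that satisfies \eqref{cl_dd} for every $t\geq0$. The state $(u,u_{t})$ belongs to $C^{1}([0,\infty);X)$, takes its values in $Y$, and obeys
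\[
E(t)\leq Ce^{-2dt}E(0)\quad\mbox{for all }t\geq0,
\]
where $C\geq1$ depends only on $L$, $d$, $\lambda$ and $\beta$. If $p\in W^{2,1}(0,\infty)$, then $(u,u_{t})\in W^{1,1}(0,\infty;X)$.
\end{thm}

\begin{pf}
The function $g_{0}=T(u_{0},u_{1})$ lies in $H^{1}(-L,L)$ and satisfies \eqref{rec} at $t=0$. By Lemmas \ref{dal} and \ref{median}, the solutions are the functions \eqref{window} for which $g$ extends $g_{0}$ and satisfies \eqref{rec} for all $t\geq0$. By Proposition \ref{recprop}(i) there is exactly one, and Lemma \ref{dal} gives its regularity. Since $2E(t)=\|Z(t)\|_{X}^{2}$, part (ii) gives the decay with $C=\|T\|^{2}\|T^{-1}\|^{2}$, the operator norms being taken with respect to $\|\cdot\|_{d}$. In particular, $Z\in L^{1}(0,\infty;X)$. Finally, $Z'(t)=T^{-1}[g'(t+\cdot)]$, so part (iii) gives $Z'\in L^{1}(0,\infty;X)$ when $p\in W^{2,1}(0,\infty)$.
\end{pf}

\begin{rem}
When $p(0)=0$, Proposition \ref{back}(b) and \eqref{clw_dd} show that the admissible initial conditions form the set $\Pi^{-1}(\mathcal{I}_{DD})$, where
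\[
\mathcal{I}_{DD}=\{(q,l)\in Y:\ l(L)+dq(L)\in-dh(L)P\sign(q'(L))\}.
\]
This is the set used in \cite{ghp}. Hence Theorem \ref{thm_dd} contains \cite[Theorem 2.2]{ghp}.
\end{rem}

\section{Dirichlet-Neumann case}\label{sec_dn}

The operators $\Pi$ and $T$ and Lemma \ref{dal} do not involve the condition at $x=L$, so we keep them.

\subsection{Feedback design}

For \eqref{dn} the feedback law of \cite{ghp} is $U=U_{1}+U_{2}$, where
\begin{equation}\label{fb_dn}
\begin{split}
U_{1}(t)&=-\gamma u(t,L)+\frac{1}{h(L)}\Big(\big(k(L,L)-h'(L)\big)u(t,L)+s(L,L)u_{t}(t,L)\\
&\hspace{4cm}+\int_{0}^{L}\big[k_{x}(L,y)u(t,y)+s_{x}(L,y)u_{t}(t,y)\big]dy\Big),\\
U_{2}(t)&=-P\sign\big(w_{t}(t,L)+dw(t,L)\big).
\end{split}
\end{equation}
By \eqref{w0x} we have $h(L)\big(u_{x}(t,L)-\gamma u(t,L)-U_{1}(t)\big)=w_{x}(t,L)$. Hence the closed-loop condition
\begin{equation}\label{cl_dn}
u_{x}(t,L)\in\gamma u(t,L)+p(t)+U_{1}(t)+U_{2}(t)
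\end{equation}
is equivalent to
\begin{equation}\label{clw_dn}
w_{x}(t,L)\in h(L)\big(p(t)-P\sign(w_{t}(t,L)+dw(t,L))\big).
\end{equation}

\subsection{Well-posedness}

By \eqref{traces}, condition \eqref{clw_dn} reads $A+B\in2h(L)\big(p(t)-P\sign(A-B)\big)$. This is the inclusion of Lemma \ref{median} with $-B$ in place of $B$. So the trajectory \eqref{window} satisfies \eqref{cl_dn} at time $t$ if and only if \eqref{rec} holds with $\varepsilon=-1$ and $\kappa=2h(L)$. Proposition \ref{recprop} covers these values.

\subsection{Conclusion}

The proof of Theorem \ref{thm_dd} used the boundary condition only through \eqref{rec}. It therefore also proves the following result.

\begin{thm}\label{thm_dn}
Let $\lambda\in C^{2}([0,L])$, $\beta\in C([0,L])$, $\gamma\in\mathbb{R}$ and $d>0$, and let $U_{1},U_{2}$ be given by \eqref{fb_dn}. Assume \textbf{(A1)} and \textbf{(A2)}. Let $(u_{0},u_{1})\in Y$ satisfy \eqref{cl_dn} at $t=0$. Then \eqref{wave} has a unique solution with $(u,u_{t})\in W^{1,1}_{\rm loc}([0,\infty);X)$ that satisfies \eqref{cl_dn} for every $t\geq0$. The state $(u,u_{t})$ belongs to $C^{1}([0,\infty);X)$, takes its values in $Y$, and obeys \eqref{rapid} with the constant $C$ of Theorem \ref{thm_dd}. If $p\in W^{2,1}(0,\infty)$, then $(u,u_{t})\in W^{1,1}(0,\infty;X)$.
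\end{thm}

\begin{rem}
When $p(0)=0$, \eqref{clw_dn} shows that the admissible initial conditions form the set $\Pi^{-1}(\mathcal{I}_{DN})$ of \cite{ghp}, where
\[
\mathcal{I}_{DN}=\{(q,l)\in Y:\ q'(L)\in-h(L)P\sign(l(L)+dq(L))\}.
\]
Hence Theorem \ref{thm_dn} contains \cite[Theorem 3.1]{ghp}. The third derivative of $p$ and the condition $p'(0)=0$ are not needed.
\end{rem}

\section{Concluding remarks}\label{sec_cr}

Both closed-loop systems are the recursion \eqref{rec} in other coordinates. Backstepping multiplies a wave by $e^{-2dL}$ on each round trip, and \eqref{contr} says that the reflection at $x=L$ never amplifies it, whatever the value of the disturbance in $[-P,P]$. Existence, uniqueness and decay need only \textbf{(A1)} and \textbf{(A2)}, so they also hold for persistent disturbances such as $p(t)=P\sin t$. The argument rests on the one-dimensional d'Alembert decomposition of the target equation. It does not replace monotone operator methods for equations that lack such a decomposition.

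\appendix
\section{Proof of Proposition \ref{back}}\label{app}

We use successive approximations and integration by parts, the standard tools of backstepping \cite{ks,sck}. The disturbance and the feedback play no role here.

\medskip
\textbf{The Goursat problem.} Let $F\in C(\mathcal{T})$ and $b\in C^{1}([0,L])$ with $b(0)=0$. In the variables $\xi=(x+y)/2$ and $\eta=(x-y)/2$ we have $\Box=\partial_{\xi}\partial_{\eta}$. Integration over the rectangle $[\eta,\xi]\times[0,\eta]$ shows that the problem $\Box\phi=F$, $\phi(x,x)=b(x)$, $\phi(x,0)=0$ has exactly one continuous distributional solution,
\begin{equation}\label{gour}
\phi(x,y)=b(\xi)-b(\eta)+\int_{\eta}^{\xi}\!\int_{0}^{\eta}F(\xi'+\eta',\xi'-\eta')\,d\eta'\,d\xi'.
\end{equation}
It belongs to $C^{1}(\mathcal{T})$ and satisfies
\begin{align}
&(\phi_{x}-\phi_{y})(x,x)=-b'(0)+\int_{0}^{x}F(y,y)\,dy,\label{diag}\\
&|\phi|+|\phi_{x}|+|\phi_{y}|\leq(2+L)\int_{0}^{x}M\qquad\mbox{if }b=0\mbox{ and }|F(x,y)|\leq M(x),\label{est}\\
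&\Big(\int_{0}^{x}\phi_{x}q\,dy\Big)'=b'q+\int_{0}^{x}(Fq-\phi_{y}q')\,dy\qquad\mbox{for }q\in H.\label{green}
\end{align}
The first two facts follow by differentiating \eqref{gour}. For smooth $b$ and $F$, \eqref{green} follows from $\phi_{xx}=F+\phi_{yy}$ and one integration by parts. The general case follows by approximation, since \eqref{gour} is continuous from $(b,F)\in C^{1}\times C$ to $\phi\in C^{1}$.

\medskip
\textbf{Proof of (a).} Write $S=2ak+\rho s$. Suppose first that $k,s\in C^{1}(\mathcal{T})$ have the boundary values in \eqref{kernel} and that $\Box s=S$. On the diagonal, $s_{x}+s_{y}=-ah$ and $S=2am-\rho\sigma=(a(0)h-\sigma I)'$. So \eqref{diag} gives $s_{x}-s_{y}=a(0)h-\sigma I$ there, and
\begin{equation}\label{munu}
s_{x}(x,x)=\nu:=\tfrac12\big((a(0)-a)h-\sigma I\big),\qquad s_{y}(x,x)=\mu:=\tfrac12\big(\sigma I-(a+a(0))h\big).
\end{equation}
We introduce a third unknown $\zeta$, which stands for $s_{x}$, and consider
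\begin{equation}\label{triple}
\left\{\begin{array}{l}
\Box k=2a(\zeta_{x}-S)+4\lambda's_{y}+(2\lambda''+2a\beta)s+(d^{2}+\beta)k,\\[0.5ex]
\Box s=S,\qquad\Box\zeta=2ak_{x}+\rho s_{x},\\[0.5ex]
(k,s,\zeta)(x,x)=(m,-\sigma,\nu)(x),\qquad(k,s,\zeta)(x,0)=0.
\end{array}\right.
\end{equation}
The diagonal data are $C^{1}$ and vanish at $0$. The right-hand sides are linear in the unknowns and their first derivatives, with continuous coefficients. By \eqref{gour}, the system takes the form $\Psi=\Psi_{0}+G\Psi$ in $C^{1}(\mathcal{T})^{3}$ with $G$ linear, and iterating \eqref{est} gives $\|G^{n}\|\leq c^{n}/n!$ for some constant $c$. Hence \eqref{triple} has exactly one $C^{1}$ solution.

By \eqref{munu}, $s_{x}$ and $\zeta$ are continuous solutions of the same Goursat problem, so $\zeta=s_{x}$. Then $s_{xx}=\zeta_{x}$, $s_{xy}=\zeta_{y}$ and $s_{yy}=\zeta_{x}-S$ are continuous. Thus $s\in C^{2}(\mathcal{T})$ and $(k,s)$ solves \eqref{kernel}. Conversely, any solution of \eqref{kernel} in $C^{1}\times C^{2}$ gives a solution $(k,s,s_{x})$ of \eqref{triple}, which proves uniqueness.

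\medskip
\textbf{Proof of (b).} Clearly $w_{0}(0)=0$. By \eqref{w0x} and one integration by parts in \eqref{w1},
\[
\begin{pmatrix}w_{0}'\\ w_{1}\end{pmatrix}=\begin{pmatrix}h&\sigma\\ \sigma&h\end{pmatrix}\begin{pmatrix}q'\\ l\end{pmatrix}+\begin{pmatrix}(h'-m)q-\int_{0}^{x}(k_{x}q+s_{x}l)\,dy\\[0.5ex] \int_{0}^{x}\big[s_{y}q'-\beta sq-(k+2\lambda s)l\big]dy\end{pmatrix}.
\]
The matrix is $C^{1}$ and has determinant $1$. Since $q=\int_{0}^{x}q'$, the last term is a Volterra operator with bounded kernel applied to $(q',l)$. The Neumann series then shows that $(q',l)\mapsto(w_{0}',w_{1})$ is an isomorphism of $L^{2}(0,L)^{2}$, so $\Pi$ is an isomorphism of $X$.

For every $(q,l)\in X$ the last term lies in $H^{1}(0,L)^{2}$. For $\int_{0}^{x}k_{x}q\,dy$ this is \eqref{green}, and the other terms can be differentiated directly. Hence $q',l\in H^{1}$ if and only if $w_{0}',w_{1}\in H^{1}$, and in that case $w_{1}(0)=l(0)$. This proves $\Pi(Y)=Y$.

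\medskip
\textbf{Proof of (c).} Let $(q,l)\in Y$. As $s(x,0)=0$ and $q(0)=0$, two integrations by parts give, for $f\in C^{2}([0,L])$,
\begin{equation}\label{ibp}
\int_{0}^{x}fsq''\,dy=-f\sigma q'+(f'\sigma-f\mu)q+\int_{0}^{x}(fs)_{yy}\,q\,dy.
\end{equation}
With $f=1$, this shows that the first component of $\Pi\mathcal{L}(q,l)$ is $w_{1}$. Call the second component $w_{2}$. Then $w_{2}+2dw_{1}$ is the expression \eqref{w1} evaluated at $(\mathcal{L}+2d)(q,l)=(l+2dq,\,q''+2al+\beta q)$. Using \eqref{ibp} with $f=2\lambda$, we get
\begin{align*}
w_{2}+2dw_{1}+d^{2}w_{0}={}&hq''+2a\sigma q'+\big[(d^{2}+\beta)h+2a\mu-2\lambda'\sigma\big]q+\sigma l'+(2ah+\mu)l\\
&-\int_{0}^{x}\Big(kq''+\big[(2as)_{yy}+2a\beta s+(d^{2}+\beta)k\big]q+\big[s_{yy}+2ak+\rho s\big]l\Big)dy.
\end{align*}
On the other hand, we differentiate \eqref{w0x} using \eqref{green}. Since $\int_{0}^{x}k_{y}q'\,dy=mq'-\int_{0}^{x}kq''\,dy$ and $\nu=-ah-\mu$, the result is
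\[
w_{0}''=hq''+2a\sigma q'+(h''-2m')q+\sigma l'+(2ah+\mu)l-\int_{0}^{x}\big(kq''+q\,\Box k+s_{xx}l\big)dy.
\]
The two integrals agree by \eqref{kernel}. The coefficients of $q$ agree because
\[
h''=\lambda'\sigma+a^{2}h,\qquad 2m'=3\lambda'\sigma+(2a\lambda-\lambda^{2}-\beta)h-2a\mu,\qquad(a-\lambda)^{2}=d^{2}.
\]
Hence $w_{2}=w_{0}''-2dw_{1}-d^{2}w_{0}$.\hfill$\blacksquare$

\end{document}
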